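# Optimal Exchange Rates Between Label Quality and Label Quantity for Learning from Noisy Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy labels, one per example, are needed to replace repeated or clean labels when learning a binary classifier. We show that every learner using repeated or clean labels can be converted into one that uses single noisy labels and has nearly the same expected error on every distribution and every target. No assumption on a concept class is needed. First, we treat repeated labeling at noise rate $\eta$. Any $k$ labels, however they are spread over the examples, can be replaced by $O(k\log(1/\eta))$ single labels, and this factor is optimal. So relabeling saves at most a constant factor when annotators are very noisy, and can save more only when they are very accurate. Next, we treat clean labels. If $n$ of them give error $\epsilon$, then $O(n\log(1/\epsilon)/(1-2\eta)^2)$ noisy labels give error $O(\epsilon)$. The earlier general reduction yields $1/\epsilon$ in place of $\log(1/\epsilon)$, and the new bound is optimal for $\eta\ge 1/4$. The conversion also tolerates Massart and Tsybakov noise.

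## 1 Background

Anyone who buys training labels from a crowd has to divide a fixed budget between quality and quantity. One can label a few examples several times each, or many examples once. Experiments suggest that relabeling pays when annotators are very noisy [Sheng et al., 2008], but the outcome changes with the data set and the learning algorithm [Lin et al., 2014]. It is therefore unclear whether the gain is due to the labels or to the algorithms that were tried.

Theory has approached label quality from two directions. (1) One line of work bounds sample complexity in terms of the noise rate and a complexity measure of the concept class [Angluin and Laird, 1988], [Laird, 1988], [Massart and Nédélec, 2006], [Zhivotovskiy and Hanneke, 2018]. For finite classes, [Garg et al., 2012] introduced annotation plans over several annotators and scored them by adding up a weight for each label. We borrow this term and this additive scoring. Such bounds do not determine the sample complexity of an arbitrary family of distributions, where even bounded metric entropy does not imply learnability [Dudley et al., 1994]. (2) Another line studies repeated labels directly. [Cheng et al., 2022] ask whether labels that have already been collected should be aggregated. [Dorner and Hardt, 2024] show that single labels are best, at large budgets, for comparing two fixed classifiers. For training, [Khetan et al., 2018] prove a VC upper bound for their algorithm that is minimized by labeling once when $\eta\le0.175$. For noisier annotators they have only experimental evidence. Moreover, a comparison of upper bounds does not exclude problems on which relabeling helps greatly.

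The work nearest to ours in generality is [Hopkins et al., 2022], which makes any clean-label learner tolerate noise, for any family of distributions. It runs the learner on all $2^n$ labelings of an unlabeled sample and selects among the outputs. This multiplies the sample size by $1/\epsilon^2$ for arbitrary noise. Combined with Laird's bound, the factor is $1/(\epsilon(1-2\eta)^2)$ for random classification noise.

This paper contributes the following:

- We give a black-box conversion of any learner, under any annotation plan, into a single-label learner. The guarantee holds separately for every distribution and target (Theorem 1).
- We determine, up to constants, the largest factor by which repeated labeling can reduce the label budget. It is $\Theta(\log(1/\eta))$, and so it stays bounded as $\eta\to1/2$ (Corollary 1 and Theorem 3).
- We reduce the general overhead of classification noise from linear to logarithmic in $1/\epsilon$, with a matching lower bound, and do the same for Massart noise (Corollary 3 and Theorem 2).

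## 2 Learning Model and the Exchange Bound

In this section, we define the model, describe the conversion and prove its guarantee. The instance space $\mathscr X$ is any measurable space, and labels lie in $\{-1,+1\}$. Learners and their predictions may be randomized. Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$.

### 2.1 Annotation plans and their value

We use the following definitions.

- An **instance** is a triple $(D,h,w)$. Here $D$ is a distribution on $\mathscr X$, the **target** $h$ is a classifier, and $w:\mathscr X\to[-1,1]$ is the annotator's **margin**. A **singly labeled example** is a pair $(X,Y)$ with $X\sim D$ and $\mathbb P(Y=h(X)\mid X)=(1+w(X))/2$. Random classification noise at rate $\eta$ is the case $w\equiv1-2\eta$.

- The **error** of a classifier $f$ is $\mathrm{err}(f)=\mathbb P(f(X)\ne h(X))$. Its **excess risk** is
$$\mathrm{exc}(f)=\mathbb P(f(X)\neq Y)-\mathbb P(h(X)\ne Y)=\mathbb E[w(X)\mathbf 1\{f(X)\ne h(X)\}].$$

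- An **annotation plan** draws $n$ independent examples from $D$ and obtains $m_i$ labels for the $i$th. Its $j$th label is the target label, flipped independently with probability $\eta_{ij}\in[0,1/2]$. The numbers $m_i$ and $\eta_{ij}$ are fixed in advance. A learner for the plan sees all the examples and all the individual labels.

- For a **tolerance** $\rho\in[0,1/e]$, the **value** of the plan is
$$\Psi=\sum_{i=1}^n\psi_i,\qquad \psi_i=\min\Big\{\sum_{j=1}^{m_i}\psi(\eta_{ij}),\ \log\frac1\rho\Big\},\qquad \psi(\eta)=\log\frac1{4\eta(1-\eta)}. \tag{1}$$
Example $i$ is **capped** if $\sum_j\psi(\eta_{ij})>\log(1/\rho)$. We read $\log(1/0)$ as $\infty$, and assume $0<\Psi<\infty$.

To treat several noise models together, we fix $\gamma\in(0,1]$ and define
$$L(f)=\frac1\gamma\,\mathbb E\big[w(X)\mathbf 1\{f(X)\ne h(X)\}+(\gamma-w(X))_+\big]. \tag{2}$$
The expression in brackets is at least $\gamma\mathbf 1\{f(X)\ne h(X)\}$, so $L(f)\ge\mathrm{err}(f)$. If $w\equiv\gamma$, then $L(f)=\mathrm{err}(f)$. If $w\ge\gamma$, then $L(f)=\mathrm{exc}(f)/\gamma$.

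### 2.2 The Single Label Algorithm

Fix a plan, a learner $\mathcal A$ for it, a number $\alpha>0$ and an integer
$$N\ \ge\ 16\,(1+\alpha^{-2})\,\Psi/\gamma^2. \tag{3}$$
Let $M=n+N+1$. As in the one-inclusion method of [Haussler, Littlestone and Warmuth, 1994], we work on the finite list formed by the training points and the test point.

Take a list $z\in\mathscr X^M$ and a pair $\theta=(h,w)\in\{\pm1\}^M\times[-1,1]^M$. In the **shuffled experiment**, we draw a uniform permutation $\sigma$ of $\{1,\dots,M\}$. Position $i$ then holds the point $z_{\sigma(i)}$, with true label $\xi_i=h_{\sigma(i)}$ and margin $\omega_i=w_{\sigma(i)}$. For $t=1,\dots,N+1$, independently, the label $Y_t$ equals $\xi_{n+t}$ with probability $(1+\omega_{n+t})/2$. Predicting $f\in\{\pm1\}$ at position $J$ incurs the loss
$$\big(\omega_J\mathbf 1\{f\ne\xi_J\}+(\gamma-\omega_J)_+\big)/\gamma\ \ \ge\ \mathbf 1\{f\neq\xi_J\}. \tag{4}$$
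We need two expected losses, both at position $M$.

- $\lambda_\theta(z)$ is the expected loss of $\mathcal A$ when it is trained on positions $1,\dots,n$, labeled according to the plan.
- $\ell_\theta(p)$ is the expected loss of predicting $+1$ with probability $p(\sigma,Y_1,\dots,Y_N)$. Here $p$ is a finite table with entries in $[0,1]$, and $\ell_\theta$ is affine in $p$.

Let $\Theta$ be the finite set $\{\pm1\}^M\times\{-1,\gamma,1\}^M$.

**Algorithm 1 (SLA)** *The input is $n$ unlabeled examples, $N$ singly labeled examples and a test point, in this order. Shuffle these $M$ points uniformly into a list $z$, and let $\sigma(i)$ be the place of the $i$th input point in the list. Find the lexicographically smallest table $p$ such that*
$$\ell_\theta(p)\ \le\ (1+\alpha)^2\big(\lambda_\theta(z)+\rho\big)\qquad\text{for all }\theta\in\Theta. \tag{5}$$
*Predict $+1$ at the test point with probability $p(\sigma,Y_1,\dots,Y_N)$.*

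### 2.3 Feasibility and the guarantee for SLA

The main task is to show that the linear system (5) has a solution. Fix $z$. Draw $\theta$ from an arbitrary prior on $\Theta$, independently of $\sigma$, and let $\bar\lambda=\mathbb E\,\lambda_\theta(z)$.

We replace the labels of the plan by Gaussian observations. We then withdraw these gradually while adding single labels, and track how much the withdrawn data would still reveal about $\theta$. Relating information gain to Bayes error goes back to [Haussler, Kearns and Schapire, 1994]. Varying the strength of a Gaussian channel is a technique of [Guo et al., 2005] and [El Alaoui and Montanari, 2022].

Let $W_1,\dots,W_n$ be standard Brownian motions, independent of each other and of everything else. For $s\in[0,1]$, the quantities of interest are:

- $B_i(\tau)=\tau\xi_i+W_i(\tau)$, for $0\le\tau\le2\psi_i$ and $i\le n$.
- $U$: all the paths $B_i$, together with $\xi_i$ for every capped $i$.
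- $Z_{s,t}$: the permutation $\sigma$, the labels $Y_1,\dots,Y_t$, and each path $B_i$ up to time $2s\psi_i$.
- $r(s,t)$, for $t\le N$: the least expected loss (4) at position $n+t+1$ of a predictor that sees $Z_{s,t}$.
- $F(s,t)=I(\theta;U\mid Z_{s,t})$, for $t\le N+1$. This conditional mutual information is nonnegative, and it is finite because $\Theta$ is.

**Lemma 1** *(i) Labels distributed as in the plan can be generated from $U$. (ii) $F(1,0)\le\rho\Psi$.*

**Proof:** (i) For a capped example, add noise to $\xi_i$. For any other example, cut $[0,2\psi_i]$ into intervals of lengths $2\psi(\eta_{ij})$. The sign of the increment of $B_i$ over an interval of length $2\psi(\eta)$ equals $\xi_i$ with probability $(1+c)/2$, where $c=\mathbb P(G^2\le2\psi(\eta))$ and $G$ is standard normal. With $G'$ an independent copy of $G$,
$$c^2\ \ge\ \mathbb P\big(G^2+G'^2\le2\psi(\eta)\big)=1-e^{-\psi(\eta)}=(1-2\eta)^2 .$$
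So the sign has noise rate at most $\eta$, and a further random flip makes the rate exactly $\eta$. Disjoint intervals give independent noise.

(ii) Given $Z_{1,0}$, the only unknown part of $U$ is the capped labels. Hence $F(1,0)\le\sum_{i\text{ capped}}H(\xi_i\mid B_i(2\psi_i))$. By Jensen's inequality, a bit with probabilities $x$ and $1-x$ has entropy at most
$$2\log(\sqrt x+\sqrt{1-x})\le2\sqrt{x(1-x)}.$$
Apply this to the posterior of $\xi_i$ and average. If $\phi_\pm$ are the normal densities with means $\pm2\psi_i$ and variance $2\psi_i$, we get
$$H(\xi_i\mid B_i(2\psi_i))\le\int\sqrt{\phi_+\phi_-}=e^{-\psi_i}=\rho .$$
Each capped example has $\psi_i\ge1$, so there are at most $\Psi$ of them. Q.E.D.

The next lemma says that a partly observed example is no harder to predict than a fresh one.

**Lemma 2** *For $i\le n$ and $t\le N$, the least error probability in predicting $\xi_i$ from $Z_{s,t}$ is at most $r(s,t)$.*

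**Proof:** Let $J=n+t+1$. Write $Z_{s,t}=(\sigma,V,P)$, where $P$ is the observed part of $B_i$ and $V$ holds the other paths and the labels. Let $P^*$ be $P$ with its drift $\xi_i$ replaced by $\xi_J$.

Composing $\sigma$ with the transposition of $i$ and $J$ is a bijection that preserves the law of $\sigma$. It leaves $V$ unchanged, since $V$ involves neither position. So predicting $\xi_i$ from $(\sigma,V,P)$ is exactly as hard as predicting $\xi_J$ from $(\sigma,V,P^*)$.

Given $(\sigma,V)$, the conditional law of $\xi_i$ given $\xi_J$ is a mixture of the four maps from $\{\pm1\}$ to itself. Draw a map from this mixture. Let $\tilde P=P^*$ if it is the identity, and $\tilde P=-P^*$ if it is negation. If it is a constant, let $\tilde P$ be a fresh Brownian path with that constant as drift. Then $(\sigma,V,\tilde P,\xi_J)$ has the same law as $(\sigma,V,P,\xi_J)$.

Hence every predictor of $\xi_J$ from $Z_{s,t}$ can be imitated from $(\sigma,V,P^*)$. By (4), one such predictor errs with probability at most $r(s,t)$. Q.E.D.

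We can now bound the cost of withdrawing Gaussian data and the gain from one single label.

**Lemma 3** *For $s\le s'$ and $t\le N$, we have $F(s,t)-F(s',t)\le4(s'-s)\,\Psi\,r(s,t)$.*

**Proof:** By the chain rule, the left side is $I(\theta;Z_{s',t}\mid Z_{s,t})$. The new data are increments of the paths over intervals of lengths $\delta_i=2(s'-s)\psi_i$. Given $\theta$ and $Z_{s,t}$, these are independent Brownian motions with drifts $\xi_i$.

Conditional mutual information is at most the expected Kullback–Leibler divergence from any reference law that depends only on $Z_{s,t}$. Take independent Brownian motions with drifts $\mu_i=\mathbb E[\xi_i\mid Z_{s,t}]$ as the reference. This gives the bound $\sum_i\delta_i\,\mathbb E(\xi_i-\mu_i)^2/2$. A sign with probabilities $x$ and $1-x$ has variance $4x(1-x)\le4\min\{x,1-x\}$. So $\mathbb E(\xi_i-\mu_i)^2\le4r(s,t)$ by Lemma 2. Q.E.D.

**Lemma 4** *For $t\le N$, we have $F(s,t)-F(s,t+1)\ge\frac{\gamma^2}2\big(\sqrt{r(s,t)}-\sqrt{\bar\lambda}\big)_+^2$.*

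**Proof:** Write $Z=Z_{s,t}$, $Y=Y_{t+1}$, $J=n+t+1$ and $r=r(s,t)$. Given $(\theta,Z)$, the label $Y$ is independent of $U$. Expanding $I(U;\theta,Y\mid Z)$ in both orders therefore shows that the left side equals $I(U;Y\mid Z)$. Let $y=\mathbb E[Y\mid Z]$ and $y'=\mathbb E[Y\mid Z,U]$. By Pinsker's inequality,
$$I(U;Y\mid Z)\ \ge\ \tfrac12\,\mathbb E(y'-y)^2. \tag{6}$$

Any prediction $g\in\{\pm1\}$ made from $(Z,U)$ satisfies $\mathbb E[Yg]=\mathbb E\,\omega_J-2\,\mathbb E[\omega_J\mathbf 1\{g\ne\xi_J\}]$. So $f=\mathrm{sgn}\,y$ attains the loss $r$, and $f'=\mathrm{sgn}\,y'$ attains the least loss $r'\le r$ achievable from $(Z,U)$. (We take $\mathrm{sgn}\,0=1$.)

By Lemma 1(i), we can run $\mathcal A$ from $(\sigma,U)$. Its expected loss at position $J$ is the same as at position $M$, by symmetry. Hence $r'\le\bar\lambda$.

When $f\ne f'$ we have $|y'|\le|y'-y|$. Also, $\mathbb P(f\ne f')\le r+r'$ by (4). By the Cauchy–Schwarz inequality,
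$$\gamma(r-r')=\tfrac12\mathbb E[Y(f'-f)]=\mathbb E\big[|y'|\mathbf 1\{f\ne f'\}\big]\le\sqrt{\mathbb E(y'-y)^2}\,\big(\sqrt r+\sqrt{r'}\big).$$
Thus $\mathbb E(y'-y)^2\ge\gamma^2(\sqrt r-\sqrt{r'})^2\ge\gamma^2(\sqrt r-\sqrt{\bar\lambda})_+^2$. Substitute this in (6). Q.E.D.

Both bounds involve the same quantity $r$. When the withdrawn data are costly to lose, the next single label is correspondingly informative.

**Lemma 5** *If (3) holds, then $r(0,N)\le(1+\alpha)^2(\bar\lambda+\rho)$.*

**Proof:** Let $T=\lceil16\Psi/\gamma^2\rceil\le N$ and $s_t=1-t/T$. For $0\le t<T$, move from $(s_t,t)$ to $(s_{t+1},t)$ and then to $(s_{t+1},t+1)$. Put $r=r(s_{t+1},t)$. Since $\gamma^2/2\ge8\Psi/T$, Lemmas 3 and 4 give
$$F(s_{t+1},t+1)-F(s_t,t)\ \le\ \frac{4\Psi}T\Big(r-2\big(\sqrt r-\sqrt{\bar\lambda}\big)_+^2\Big)\ \le\ \frac{8\Psi\bar\lambda}T .$$
The last step uses $r\le2\bar\lambda+2(\sqrt r-\sqrt{\bar\lambda})_+^2$. Summing over $t$ and using Lemma 1(ii), we get
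$$F(0,T)\ \le\ 8\Psi(\bar\lambda+\rho). \tag{7}$$

By exchanging positions $n+t+1$ and $M$, we see that $r(0,t)$ is the least loss at position $M$ given $(\sigma,Y_1,\dots,Y_t)$. So $r(0,t)\ge r(0,N)$. Summing Lemma 4 at $s=0$ over $t=T,\dots,N$ now gives
$$(N-T+1)\,\frac{\gamma^2}2\big(\sqrt{r(0,N)}-\sqrt{\bar\lambda}\big)_+^2\ \le\ F(0,T).$$
By (3), $N-T+1\ge16\Psi/(\alpha\gamma)^2$. Together with (7), this yields $\sqrt{r(0,N)}\le\sqrt{\bar\lambda}+\alpha\sqrt{\bar\lambda+\rho}$. Q.E.D.

Our main result follows.

**Theorem 1** *Let $\mathcal A$ be any learner for an annotation plan with $n$ examples and value $\Psi$ at tolerance $\rho$. Let $\gamma\in(0,1]$, $\alpha>0$ and $N\ge16(1+\alpha^{-2})\Psi/\gamma^2$. Then SLA is well defined, and on every instance $(D,h,w)$,*
$$\mathbb E\,L(\mathrm{SLA})\ \le\ (1+\alpha)^2\big(\mathbb E\,L(\mathcal A)+\rho\big).$$
*Here $\mathcal A$ is trained according to the plan, and SLA is trained on $N$ singly labeled and $n$ unlabeled examples.*

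*Remark:* SLA does not depend on $D$, $h$ or $w$. So a bound on the expected error of $\mathcal A$ carries over, whatever concept class or family of distributions it was proved for. Below, we obtain the unlabeled examples by discarding the labels of $n$ further examples.

**Proof:** The number $r(0,N)$ is the minimum over tables $p$ of the prior mean of $\ell_\theta(p)$. By Lemma 5, every convex combination of the constraints (5) therefore has a solution. The constraints are affine and the tables form a compact convex set. By the minimax theorem, one table satisfies all of them. The lexicographically smallest such table is a Borel function of the right sides, so SLA is measurable.

Next, (5) extends to all $w\in[-1,1]^M$. Fix all coordinates of $w$ except $w_j$. For each $\sigma$, the coordinate $w_j$ enters the law of one training label, or the loss (4), or neither. So both sides of (5) are affine in $w_j$ on $[-1,\gamma]$ and on $[\gamma,1]$. The inequality thus extends from $\{-1,\gamma,1\}$ to $[-1,1]$, one coordinate at a time.

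Finally, when the $M$ input points are drawn independently from $D$, the permutation $\sigma$ is uniform and independent of $z$. Given $z$, we are in the shuffled experiment with $h_j=h(z_j)$ and $w_j=w(z_j)$. Averaging (5) over $z$ proves the claim. Q.E.D.

## 3 Optimal Exchange Rates

We apply Theorem 1 to repeated labels and to clean labels, and then show that the resulting rates cannot be improved.

### 3.1 Repeated Labels

Suppose that all labels have noise rate $\eta\in(0,1/2)$. Put $\gamma=1-2\eta$ and
$$\kappa(\eta)=\frac{\psi(\eta)}{\gamma^2}=\frac{-\log(1-\gamma^2)}{\gamma^2}.$$
This function decreases in $\eta$ and satisfies $1\le\kappa(\eta)\le1+\log(1/(2\eta))$. It is at most $1.3$ throughout the range $\eta\ge0.175$ left open by [Khetan et al., 2018].

**Corollary 1** *Let $\mathcal A$ use a plan with $k$ labels in total. Then SLA, with $k+\lceil16(1+\alpha^{-2})\kappa(\eta)k\rceil$ singly labeled examples, satisfies*
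$$\mathbb E\,\mathrm{err}(\mathrm{SLA})\le(1+\alpha)^2\,\mathbb E\,\mathrm{err}(\mathcal A)\qquad\text{for every }D\text{ and }h.$$

**Proof:** Apply Theorem 1 with $\rho=0$, $w\equiv\gamma$, $\Psi=k\psi(\eta)$ and $n\le k$. Q.E.D.

In practice, one often asks for a third label only if the first two differ. Call a scheme **agreement driven** if it chooses the next example to label, old or new, using only a record of which earlier labels of the same example agreed.

**Corollary 2** *Let $\mathcal A$ use an agreement driven scheme with $k$ labels. Some learner with $k+\lceil192\,\kappa(\eta)k\rceil$ singly labeled examples has at most $8$ times the expected error of $\mathcal A$, for every $D$ and $h$.*

**Proof:** Draw $k$ examples in advance. The record $R$ of all choices and agreements depends only on the noise and on the scheme's own randomness. Given $R$, the first label of each example determines its other labels, and the first labels are wrong independently. Let the first label of example $i$ be right with conditional probability $(1+b_i)/2$, where $b_i=0$ for an unused example. Negating that label when $b_i<0$, we see that given $R$ the scheme is a plan. At $\rho=0$, its value is $\Psi(R)=-\sum_i\log(1-b_i^2)$.

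A first label raises this sum by $\psi(\eta)$. A later label agrees with the first ($c=1$) or disagrees ($c=-1$) with probability $(1+cb_i\gamma)/2$. It changes $b_i$ to $(b_i+c\gamma)/(1+cb_i\gamma)$, and so changes the sum by $\psi(\eta)+2\log(1+cb_i\gamma)$. The mean change is at most $\psi(\eta)+2\gamma^2\le3\psi(\eta)$. Hence $\mathbb E\,\Psi(R)\le3k\psi(\eta)$.

Now fix $z$ and a prior, and let $\bar\lambda(R)$ be the mean loss of $\mathcal A$ given $R$. By Markov's inequality, some record has both $\bar\lambda(R)\le2\bar\lambda$ and $\Psi(R)\le6k\psi(\eta)$. Lemma 5 for this plan, with $\alpha=1$, gives $r(0,N)\le8\bar\lambda$. (If $\Psi(R)=0$, the first labels are fair coins and $\mathcal A$ can be simulated directly.) The proof of Theorem 1 then applies with $8\lambda_\theta(z)$ on the right side of (5). Q.E.D.

### 3.2 Clean Labels

**Corollary 3** *Let $\mathscr P$ be any set of pairs $(D,h)$, and let $0<\epsilon\le1/e$. Suppose that some learner with $n$ clean examples has expected error at most $\epsilon$ on every pair in $\mathscr P$. Then, in each noise model below, some single-label learner achieves the following on all of $\mathscr P$.*

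*(a) Classification noise, $w\equiv\gamma$: expected error at most $8\epsilon$ from $O(n\log(1/\epsilon)/\gamma^2)$ examples.*

*(b) Massart noise, $w\ge\gamma$: expected excess risk at most $8\epsilon$ from $O(n\log(e+\gamma/\epsilon)/\gamma^2)$ examples.*

*(c) Tsybakov noise, $w\ge0$ and $D(w\le x)\le Cx^{\beta/(1-\beta)}$ for all $x>0$, with $C\ge1$ and $\beta\in(0,1)$: expected excess risk at most $11\epsilon$ from $O(n(C/\epsilon)^{2-2\beta}\log(1/\epsilon))$ examples.*

**Proof:** Every example is capped, so $\Psi=n\log(1/\rho)$. Apply Theorem 1 with $\alpha=1$, and note that $\mathrm{exc}\le\mathrm{err}$. For (a), take $\rho=\epsilon$. For (b), take $\rho=\min\{\epsilon/\gamma,1/e\}$. For (c), take $\rho=\epsilon$ and $\gamma=(\epsilon/C)^{1-\beta}$. Then $\nu=\mathbb E(\gamma-w)_+\le\gamma D(w\le\gamma)\le\epsilon$, and the theorem gives $\mathbb E\,\mathrm{exc}(\mathrm{SLA})+\nu\le4(2\epsilon+\nu)$. Q.E.D.

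The table shows the factor by which $n$ is multiplied, for $\epsilon\ll\gamma$, ignoring constants and confidence terms. The middle column applies the standard finite-class bounds to the list of $2^n$ hypotheses built by [Hopkins et al., 2022].

| Noise | Earlier reduction | Corollary 3 |
|---|---|---|
| Classification | $1/(\epsilon\gamma^2)$ | $\log(1/\epsilon)/\gamma^2$ |
| Massart | $1/(\epsilon\gamma)$ | $\log(\gamma/\epsilon)/\gamma^2$ |
| Tsybakov | $1/\epsilon^{2-\beta}$ | $\log(1/\epsilon)/\epsilon^{2-2\beta}$ |

### 3.3 Matching Lower Bounds

Both constructions hide a vector $u\in\mathbb F_q^d$ in the locations of rare positive examples. Both use one known distribution, so unlabeled data do not help.

**Lemma 6** *Suppose that each of $n$ independent trials succeeds with the same probability, which is at least $4d/n$. Suppose that a success reveals $(a,\langle a,u\rangle)$ for a uniform $a\in\mathbb F_q^d$. Then the revealed equations determine $u$, except with probability at most $2e^{-d/2}$.*

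**Proof:** By the Chernoff bound, there are fewer than $2d$ successes with probability at most $e^{-d/2}$. A fixed $u'\ne u$ satisfies $2d$ such equations with probability $q^{-2d}$. A union bound over $u'$ adds at most $q^{-d}\le e^{-d/2}$. Q.E.D.

We begin with clean labels. That noise can force a logarithmic factor for sparse classes is known from [Massart and Nédélec, 2006]. The following version compares the two sample sizes on the same problem.

**Theorem 2** *Let $\gamma\le1/2$ and $0<\epsilon\le\rho\le2^{-12}$. There are a distribution, a finite class and an integer $n$ such that $n$ clean examples suffice for expected error $\epsilon$ on every target. However, for $w\equiv\gamma$, every learner with $N\le n\log(1/\rho)/(128\gamma^2)$ singly labeled examples has expected error above $8\rho$ on some target.*

*Remark:* The choices $\rho=\epsilon$ and $\rho=\epsilon/\gamma$ show that parts (a) and (b) of Corollary 3 are optimal up to constants in this range.

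**Proof:** Let $q$ be the power of two in $[1/(64\rho),1/(32\rho))$. Then $q\ge64$ and $\log q\ge\frac12\log(1/\rho)$. Let $d=\lceil2\log(2/\epsilon)\rceil$ and $n=4dq$. Take $D$ uniform on $\mathbb F_q^d\times\mathbb F_q$, and let $h_u(a,v)=+1$ exactly when $v=\langle a,u\rangle$. A clean example is positive with probability $1/q$, so Lemma 6 gives the first claim.

Now draw $u$ uniformly. The law of a noisy example has divergence $\frac\gamma q\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2/q$ from its law under the all-negative target. So the sample has mutual information at most $4N\gamma^2/q\le\frac14d\log q$ with $u$. By Fano's inequality, every estimate of $u$ is wrong with probability at least $1/2$.

Distinct targets disagree on mass $\frac2q(1-\frac1q)\ge\frac1q$. Estimate $u$ by the target on which the learner's output has the least error. Whenever this estimate is wrong, the true error is at least $1/(2q)$. So the expected error is at least $1/(4q)>8\rho$. Q.E.D.

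We turn to repeated labels. The idea is to make positive examples rarer than $\eta$ but more common than $\eta^2$. Two labels then identify them, while single labels lose them in the noise.

**Theorem 3** *For every $K\ge1$ and all sufficiently small $\eta$, there are a distribution, a finite class, a budget $k$ and a number $\epsilon>0$ with the following properties at noise rate $\eta$.*

*(i) Some learner that labels $k/2$ examples twice each has expected error at most $\epsilon$ on every target.*

*(ii) Every learner with $N\le k\log(1/\eta)/(10^4K)$ singly labeled examples has expected error at least $2K\epsilon$ on some target.*

**Proof:** Let $d=\lfloor\frac13\log_2(1/\eta)\rfloor$ and $q=2^d$, so that $q^{-3}/8<\eta\le q^{-3}$. Set
$$k=32dq^5,\qquad\epsilon=2q^{-5},\qquad\mu=32Kq^{-5}.$$
Write $[x]=\{1,\dots,x\}$. A target is indexed by a vector $u\in\mathbb F_q^d$, which we also view as $d^2$ bits, and by a function $g:[q^{11}]\to[q^4]$. The instance space has two parts, and $D$ is uniform within each.

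- The first part has mass $1-\mu$. Its points are $(a,v,i,j)\in\mathbb F_q^d\times\mathbb F_q\times[q^{11}]\times[q^4]$. A point is positive exactly when $v=\langle a,u\rangle$ and $j=g(i)$. Thus a fraction $q^{-5}$ of these points is positive.
- The second part has mass $\mu$. It has $d^2$ points, labeled by the bits of $u$.

(i) The learner collects the equations $v=\langle a,u\rangle$ from those examples in the first part that received two positive labels, and solves for $u$. It predicts the bits of its solution on the second part, and $-1$ on the first.

For small $\eta$, an example is a true positive of the first part with two positive labels with probability $(1-\mu)(1-\eta)^2q^{-5}\ge q^{-5}/4$. So Lemma 6 applies with $n=k/2$. The probability that some negative example receives two positive labels is at most $n\eta^2\le16d/q$. The learner therefore fails to find $u$ with probability at most $2e^{-d/2}+16d/q$. For small $\eta$ this is at most $1/(32K)$, and the expected error is at most $q^{-5}+\mu/(32K)=\epsilon$.

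(ii) For small $\eta$ we have $\log(1/\eta)\le4d$, and hence
$$N\le\frac{d^2q^5}{64K}=\frac{d^2}{2\mu}.$$
Draw $u$ and $g$ uniformly. We change the joint law of $u$ and the sample in two steps.

First, replace the events $j=g(i)$ by independent events of probability $q^{-4}$, one for each example. This changes nothing unless two examples share the coordinate $i$. It costs at most $N^2/q^{11}\le d^4/q$ in total variation.

Second, replace every label in the first part by an independent label that is positive with probability $\eta$. Given $u$, only examples with $v=\langle a,u\rangle$ are affected, and these have probability at most $1/q$. Before the change, their labels are positive with probability $\eta+(1-2\eta)q^{-4}$. Bounding the divergence by the $\chi^2$ distance, the total divergence is at most
$$\frac Nq\cdot\frac{(1-2\eta)^2q^{-8}}{\eta(1-\eta)}\ \le\ 8Nq^{-6}\ \le\ \frac{d^2}{8q}.$$
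By Pinsker's inequality, the two steps together cost at most $1/8$ in total variation when $\eta$ is small.

Under the changed law, the first part carries no information about $u$. A given point of the second part is missing from the sample with probability at least $1-N\mu/d^2\ge1/2$. Its bit is then uniform, so any learner errs on that point with probability at least $1/4$. Under the original law, it errs with probability at least $1/8$. Its expected error is therefore at least $\mu/8=2K\epsilon$. Q.E.D.

So the growth of $\kappa(\eta)$ in Corollary 1 is necessary, even if the single-label learner may lose any fixed factor in error.

## 4 Conclusion

Any learner that uses repeated or clean labels can be matched, on every distribution and target at once, by a learner that uses single noisy labels. The worst-case price is a factor $\Theta(\log(1/\eta))$ in the budget for repeated labels. For clean labels and $\eta\ge1/4$, it is $\Theta(\log(1/\epsilon)/(1-2\eta)^2)$. These results concern expected error and hold up to constant factors. They say nothing about running time, since SLA solves a linear system of exponential size, and its output need not lie in a given concept class.

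Three questions remain: (1) whether the logarithm in the Tsybakov bound is needed, (2) what the exchange rates are for more than two classes, where the proof of Lemma 2 does not apply, and (3) how much more can be gained by schemes that inspect the examples or the label values before relabeling.
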